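# Collapse of online Mahalanobis clustering in manifold tracking and change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the subsets in an online union-of-subsets model continue to share the data. Each sample goes to the subset at the smallest Mahalanobis distance, and only that subset is updated, with forgetting factor $\alpha$. We prove that sharing fails even for an i.i.d. stream. For every continuous positive density on a convex body and all $\alpha$ close to 1, almost surely the assigned label changes with asymptotic frequency zero. This holds for any number of subsets and any subspace tracker, and it covers the approximate Mahalanobis distance introduced for the MOUSSE algorithm. For round subsets, including segments on a line, we give a criterion under which one fixed subset takes over almost surely. It does not involve the number of subsets, and it is sharp apart from its critical case and boundary effects. It holds for uniform data on a segment whenever $\alpha\ge0.8$, and fails for every density when $\alpha$ is small. Under this criterion, a generalized likelihood ratio detector with threshold $b$ raises its first false alarm at time $\exp\{(H+o(1))\log^2b\}$, with $H$ explicit.

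## I. Introduction

A curved submanifold can be tracked by covering it with a few ellipsoidal subsets and adjusting them as data arrive. Xie, Huang and Willett [1] built a change-point detector on this idea. Their algorithm, MOUSSE, stores the subsets as the leaves of a tree. It compares each sample with the leaves through an approximate Mahalanobis distance, updates the nearest leaf, and monitors the residual. Their consistency analysis treats a single leaf.

With several leaves there is feedback, because the shape of a leaf determines the samples from which that shape is estimated. A leaf that becomes too small receives only samples near its center, and these may shrink it further. We ask: *when the distribution never changes, do the leaves go on sharing the stream?*

We show that under the approximate Mahalanobis distance they do not, once $\alpha$ is close to 1. The reason is that an accurately estimated leaf creates a trap near its own center. There it is so close to every sample that a small competitor can win only samples that shrink it.

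### A. Related work

Online $k$-means with Euclidean distance goes back to MacQueen [2], and converges to stationary points of the $k$-means cost under suitable decreasing step sizes [3]. Units that stop winning are a familiar problem in competitive learning [4]. Failure examples for an exponentially averaged Euclidean method with cluster revival appear in [5]. In these works the metric is fixed.

Difficulties with cluster-specific metrics have long been recognized. Gustafson and Kessel [6] constrain cluster volumes, Mao and Jain [7] regularize the distance, and the unregularized batch cost is known to be constant [8]. Shrinking variances have also been reported in background models of Stauffer–Grimson type [9], [10]. We know of no earlier theorem on the long-run allocation of samples under the online Mahalanobis rule.

We borrow from stochastic population models [11] the idea of averaging the growth of a rare competitor over the stationary law of a resident. Those results do not apply directly. A small leaf is updated at a rate proportional to its volume, so its growth rate per unit time vanishes, and several small leaves can still interact strongly. To control their interaction we use a special case of Csikós's theorem on unions of balls [12]. Proposition 1 resembles monopoly in strongly reinforced urns [13]. The $\log^2b$ scale is that of small deviations for geometrically weighted sums [14].

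### B. Motivating applications

Video and solar monitoring, two applications in [1], run for long periods without a change. Leaves that have died during such a period still count toward the complexity of the model, but describe almost none of the data. The same question arises for per-pixel background models [9], which also match observations to components by standardized distance.

### C. Contributions and paper organization

Our contributions are (a) a collapse theorem for general ellipsoidal leaves, (b) a criterion for permanent takeover among round leaves, and (c) the resulting false-alarm time. Section II defines the model, and Section III states the collapse results. Section IV treats change-point detection, and Section V evaluates the criterion. Proofs are in the appendices.

## II. Problem Formulation

The samples $x_1,x_2,\ldots$ are i.i.d. and fully observed. Their density $f$ is continuous and positive on a convex body $\mathcal X\subset\mathbb R^D$, and zero elsewhere. For example, they may be points of any compact submanifold plus Gaussian noise, conditioned to lie in a box. We scale $\mathcal X$ to have diameter 1, and write $\bar x=\mathbb Ex_1$ and $\eta=1-\alpha\in(0,1)$.

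There are $K\ge2$ leaves, with no splitting or merging. A leaf has a center $c\in\mathcal X$ and a positive definite matrix $\Sigma$. Its *distance*, *radius* and *volume* are
$$\rho(x)=(x-c)^\top\Sigma^{-1}(x-c),\qquad s=(\operatorname{tr}\Sigma)^{1/2},\qquad v=(\det\Sigma)^{1/2}.$$
The initial leaves are arbitrary, with radii at most 1. The sample $x_t$ is *won* by the leaf $k_t$ with the smallest distance, ties being broken by index. Only the winner is updated.

In MOUSSE, $\Sigma=U\Lambda U^\top+\delta(I-UU^\top)$, where $U$ has $d$ orthonormal columns and $\Lambda=\operatorname{diag}(\lambda^{(m)})$. With $\beta=U^\top(x-c)$ and $x_\perp=x-c-U\beta$, the distance is the approximate Mahalanobis distance
$$\rho_\delta=\beta^\top\Lambda^{-1}\beta+\|x_\perp\|^2/\delta.$$
The winner is updated by
$$c^+=\alpha c+\eta x,\qquad \lambda^{(m)+}=\alpha\lambda^{(m)}+\eta\beta_m^2,\qquad \delta^+=\alpha\delta+\eta\frac{\|x_\perp\|^2}{D-d},$$
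and a subspace tracker supplies a new orthonormal $U$.

We call an update *admissible* if it does not use future samples and satisfies
$$c^+=\alpha c+\eta x,\qquad (s^+)^2=\alpha s^2+\eta\|x-c\|^2,\tag{1}$$
$$\alpha^D(1+\eta\rho(x))\le (v^+/v)^2\le(1+\rho(x))^D.\tag{2}$$
The MOUSSE update is admissible for every tracker. Indeed, it multiplies the $D$ eigenvalues of $\Sigma$ by factors $\alpha+\eta\rho_i$, where $\rho_i\ge0$ and $\sum_i\rho_i=\rho(x)$. The full covariance update $\Sigma^+=\alpha\Sigma+\eta(x-c)(x-c)^\top$ is also admissible.

So is the update (1) of *round* leaves, for which $\Sigma=(s^2/D)I$ and the winner minimizes $\|x-c\|/s$. MOUSSE leaves with $d=1$ that lie on the same line as the data are round leaves with $D=1$.

Let $\omega$ be the volume of the unit ball. Radii never exceed 1, so
$$v\le s,\qquad \frac{\|x-c\|^2}{s^2}\le\rho(x)\le\frac{\|x-c\|^2}{v^2},\qquad \operatorname{vol}\{\rho\le u^2\}=\omega u^Dv.\tag{3}$$
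Consequently, for any two leaves $k$ and $l$,
$$\mathbb P\{\text{leaf }k\text{ wins the next sample}\}\le f_{\max}\,\omega\, v_kv_l^{-D}.\tag{4}$$

## III. Collapse of the Union of Subsets

### A. General leaves

Under a fixed partition with cell probabilities $p_k$, consecutive samples receive different labels with frequency $1-\sum_kp_k^2$. Under the adaptive rule this frequency is zero.

**Theorem 1.** *There is $\alpha_0<1$, depending only on $f$, such that the following hold for every $\alpha\in[\alpha_0,1)$, every $K$, every admissible update and every initialization.*

*(a) Almost surely, for every $\epsilon>0$, the set of times at which two leaves have volume at least $\epsilon$ has density zero, and*
$$\frac1T\,\#\{t\le T:k_t\ne k_{t+1}\}\to0.$$

*(b) With positive probability, one fixed leaf wins all but $O(\log t)$ of the first $t$ samples.*

No assumption is made on curvature or modality. The theorem applies even when $f$ has $K$ well-separated peaks and one leaf starts at each.

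### B. Round leaves

Theorem 1(a) allows the dominant leaf to change at rare times. For round leaves we can say when it is eventually fixed.

A leaf that receives every sample is a Markov chain $(c,s)$ on $\mathcal X\times[0,1]$, by (1). Two copies driven by the same samples approach each other, so the chain has a unique stationary law $\pi$. A win at standardized distance $u=\|x-c\|/s$ multiplies the radius by $g(u)=(\alpha+\eta u^2)^{1/2}$. Define
$$\Phi(r)=\int_0^r\log g(u)\,d(u^D),\qquad \gamma(y)=\mathbb E_\pi\Phi\Big(\frac{\|y-c\|}{s}\Big).$$
Up to a positive factor, $\gamma(y)$ is the mean logarithmic growth per win of an infinitesimal leaf at $y$ that faces one resident. The function $\gamma$ is finite and continuous, by (9) below.

**Theorem 2.** *Consider round leaves, with any $\alpha\in(0,1)$, any $K$ and any initialization.*

*(a) Suppose $\gamma(y)<0$ for some $y\in\mathcal X$. Then almost surely there is one leaf such that all other radii tend to zero. The other leaves win $O(t^{1-\vartheta})$ of the first $t$ samples, where $\vartheta=\vartheta(f,\alpha,K)>0$.*

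*(b) Suppose $\gamma>0$ on a compact set $F\subset\operatorname{int}\mathcal X$. Then the event that $K-1$ radii tend to zero, with the corresponding centers eventually in $F$, has probability zero.*

Thus a quantity computed from one leaf governs the competition among any number of leaves.

### C. The scaled distance

For numerical stability, the implementation in [1] compares leaves by $d_\delta=\delta\rho_\delta$. This changes the assignments when each leaf has its own $\delta$, and Theorems 1 and 2 do not cover that rule. On noiseless flat data it collapses in a stronger sense.

**Proposition 1.** *Let $f$ be a density as above on a convex body in a $d$-dimensional affine subspace. Suppose all MOUSSE leaves lie in that subspace and keep their bases fixed. If samples are assigned by $d_\delta$, then for every $\alpha\in(0,1)$, almost surely one leaf wins all but finitely many samples.*

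## IV. Change-Point Detection

Let $e_t=\min_k\rho_k(x_t)^{1/2}$, computed before the update. On a line with a common $\delta$, this is the residual of [1] up to a constant factor. For a fixed window $w$ and constants $\mu_0$ and $\sigma_0>0$, the generalized likelihood ratio (GLR) procedure stops at
$$T_b=\inf\Big\{t:\max_{(t-w)_+\le i<t}\frac{|\sum_{j=i+1}^t(e_j-\mu_0)|}{\sigma_0\sqrt{t-i}}\ge b\Big\}.$$
The Gaussian approximation [15] used in [1] predicts a run length whose logarithm is about $b^2/2$.

**Theorem 3.** *Under the hypotheses of Theorem 2(a), almost surely*
$$\lim_{b\to\infty}\frac{\log T_b}{(\log b)^2}=\frac D{\log(1/\alpha)}.$$

A large residual requires all leaves to be small at once. The limit does not involve $K$, because $K-1$ of them have already collapsed.

## V. Examples

**Proposition 2.**

*(a) For every $f$, $\min\gamma<0$ when $\alpha$ is close enough to 1.*

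*(b) For every $f$, $\min\gamma>0$ when $\alpha$ is close enough to 0.*

*(c) For the uniform density on a segment, $\gamma$ is negative at the midpoint for every $\alpha\in[0.8,1)$.*

Part (c) includes the range $0.8\le\alpha\le0.95$ used in [1]. Part (b) shows that collapse is a consequence of accurate estimation. A resident with very short memory fluctuates enough for small competitors to recover.

## VI. Conclusions

When leaves are compared by their own Mahalanobis distances and forget slowly, they do not keep a partition of the data. For round leaves, the sign of one function determines whether the losers can disappear in the interior of the support.

Our results concern a fixed number of leaves and bounded data. They give no useful bound on the time to collapse, which may be very long for well-separated clusters. The case $\min\gamma=0$ and collapse onto the boundary remain open. So does the behavior of $d_\delta$ on curved or noisy data. That distance is unchanged when $\Lambda$ and $\delta$ shrink together, so the trap constructed here does not apply to it.

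## Appendix A: Proof of Theorem 1

Throughout the appendices, probabilities are conditional on the past, and $C$ denotes constants depending on $f,\alpha,K$. To *feed* samples from specified sets means to restrict to the event that the samples fall in those sets. By convexity, a ball of radius $\zeta\le1$ centered in $\mathcal X$ has probability at least $\zeta^D/C$. We often single out one leaf as the *host*, with index 0, and call the others *guests*.

**Lemma 1.** *Let $q=12(D+1)$. There is $B_1=B_1(f)$ such that, for small $\eta$, a leaf updated with a fresh sample satisfies*
$$\mathbb E(v^+)^{-q}\le(1-2\eta)v^{-q}+B_1\eta,\qquad \mathbb E\|c^+-\bar x\|^2\le(1-2\eta)\|c-\bar x\|^2+2\eta^2.$$

*Proof.* The second bound follows from (1). For the first, the smallest eigenvalue of $\Sigma$ is at most $v^{2/D}$, and one-dimensional projections of $x$ have uniformly bounded densities. Hence there is $\bar v(f)>0$ such that $\mathbb P\{\rho\ge4D\}\ge1/2$ whenever $v\le\bar v$. In that case (2) gives
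$$\mathbb E(v^+/v)^{-q}\le\tfrac12\alpha^{-qD/2}\big[1+(1+4D\eta)^{-q/2}\big]=1-\tfrac12qD\eta+O(\eta^2).$$
If $v>\bar v$, use $(v^+)^{-q}\le\alpha^{-qD/2}v^{-q}$. ∎

We now choose $\alpha_0$. Take $\ell>0$ such that the ball of radius $6\ell$ about $\bar x$ lies in $\mathcal X$. Call the host *good* if $\|c_0-\bar x\|\le\ell$ and $v_0\ge14\ell$, and *bad* otherwise. Put
$$\theta=\tfrac34f_{\min}\omega\ell^D,\qquad B_2=2f_{\max}\omega,\qquad W=\frac{\theta}{2B_1}v_0^{-q}+A\|c_0-\bar x\|^2.$$
Since $q>2D+2$, taking $\ell$ small and then $A$ large ensures
$$B_2v_0^{-D-2}\,\mathbf 1_{\rm bad}\le W.\tag{5}$$
Choose $\alpha_0$ so that Lemma 1 applies and $4A\eta\le\theta$ for $\alpha\ge\alpha_0$. Then
$$\mathbb E[W^+;\ \text{host wins}]\le(1-2\eta)W+\eta\theta.\tag{6}$$
Let $J$ be a ball of radius $\ell/2$ whose center is at distance $4\ell$ from $\bar x$.

**Lemma 2 (trap).** *Given $a\in(0,\ell]$ and $\epsilon,\epsilon_1>0$, there is $\varsigma>0$ with the following property. Suppose $v_0\ge\epsilon_1$, and the guests have radii at most $\varsigma$ and centers in $J$ at mutual distances at least $a$. Then, with probability at least $1/2$, the guests have radii below $\epsilon$ forever and win $O(\log t)$ of the first $t$ samples.*

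*Proof.* Let $N_k$ count the wins of guest $k$, and set
$$H_k=s_k^2(1+v_kW),\qquad M=\sum_{k\ge1}\xi^{N_k}H_k.$$
Stop at the first time $\sigma$ with $M>m$. The constant $\xi>1$ is specified below and does not depend on $m$. We take $m<\epsilon^2$ sufficiently small.

Before $\sigma$ we have $s_k^2\le m\xi^{-N_k}$. A win moves a center by at most its new radius, so each guest has moved at most $a/4$ in total. In particular $3\ell\le\|c_k-\bar x\|\le5\ell$. Also $v_k^3W\le H_k\le1$, which gives
$$v_0^{-2D-2}\le Cv_k^{-1/2}.\tag{7}$$
By (4), guest $k$ wins with probability at most $Cv_k^{1/2}$.

Suppose the host is good. If $k$ wins $x$, then (3) gives $\|x-c_k\|\le s_k/v_0\le\ell$. Hence $\|x-c_0\|\le7\ell$ and $\rho_k\le\rho_0\le1/4$. The win therefore lowers $s_k^2$ by at least $\frac34\eta s_k^2$. Moreover, $k$ wins every $x$ with $\rho_k(x)<\ell^2$. Such a point lies in $\mathcal X$, at distance at least $\ell$ from $c_0$ and at least $a/4$ from the other guests.

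For any host, a win raises $s_k^2$ by at most $\eta s_k^2v_0^{-2}$. Combining these observations with (4) and (5),
$$\mathbb E\,\Delta s_k^2\le\eta v_ks_k^2(W-\theta).\tag{8}$$

A win by $k$ leaves $W$ unchanged and multiplies $v_ks_k^2$ by at most $Cv_0^{-D-2}$. Separating wins by the host, by $k$ and by other guests, we get from (4), (6) and (7)
$$\mathbb E\,\Delta(v_ks_k^2W)\le v_ks_k^2\Big(-2\eta W+\eta\theta+CW\sum_{j\ge1}v_j^{1/2}\Big).$$
Adding (8) gives $\mathbb E\Delta H_k\le-\frac12\eta v_ks_k^2W$ for small $m$. The same bounds, with $v_0^{-D-2}\le CW$, give
$$\mathbb E[H_k^+;\ k\text{ wins}]\le C_1v_ks_k^2W,$$
where $C_1$ does not depend on $m$.

With $\xi=1+\eta/(2C_1)$, the stopped process $M$ is thus a nonnegative supermartingale. So $\mathbb P\{\sigma<\infty\}\le M(0)/m\le1/2$ for small $\varsigma$.

Before $\sigma$, guest $k$ wins with probability at most $C\xi^{-N_k/4}$. Therefore $\mathbb E\xi^{N_k(t\wedge\sigma)/4}\le1+Ct$. Markov's inequality and Borel–Cantelli along $t=2^i$ give $N_k(t)=O(\log t)$ on $\{\sigma=\infty\}$. ∎

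**Lemma 3 (reaching the trap).** *For every $\epsilon>0$ there are $n$ and $p>0$, depending only on $f,\alpha,K,\epsilon$, with the following property. If all volumes are initially at least $\epsilon$, then with probability at least $p$ all leaves but one have radius below $\epsilon$ at all times $t\ge n$ and win $O(\log t)$ samples.*

*Proof.* We use a bounded number of moves, each of bounded length and with probability bounded below. In $i$ steps a volume falls by at most the factor $\alpha^{Di/2}$, so deterministic lower bounds on the volumes are available at every stage. Fix a small $a>0$. The tolerances $\zeta$ below are chosen so that together they reduce any separation by less than $a$.

*Shrinking.* Suppose the center of leaf $k$ is at distance at least $a$ from the others. Feed $i$ samples within $\zeta$ of its present position. By (3), leaf $k$ wins them all if $\zeta$ is small, and it ends with $s_k^2\le\alpha^i+4\zeta^2$. Its radius can thus be made as small as required without changing another leaf.

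*Separating.* Feed a sample $x$ such that $x$ and all points $\alpha c_k+\eta x$ are at distance at least $2a$ from every current center. For small $a$ this has probability at least $1/2$. Shrink the winner to radius below $a\epsilon$, and repeat. By (3), a shrunk leaf loses each such sample to an untouched leaf. After $K$ rounds all centers are separated.

*Moving leaf $k$ into $J$.* Choose $y$ in the ball concentric with $J$ of half its radius, at distance at least $2a$ from all centers. Choose $i$ with $\alpha^i\le\zeta$, and let $\underline v$ be the present lower bound on $v_k$. Shrink every other leaf to radius below $a\alpha^{Di/2}\underline v$. Then feed $i$ samples within $\zeta$ of $y$. By (3), leaf $k$ wins them all, and its center ends within $2\zeta$ of $y$.

Separate the leaves, and move $K-1$ of them into $J$. The remaining leaf has volume at least some deterministic $\epsilon_1>0$. Shrink the others to radius at most $\varsigma$ and apply Lemma 2. ∎

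*Proof of Theorem 1.* Lemma 3 gives (b). For (a), order the volumes as $v^{(1)}\ge\dots\ge v^{(K)}$, and put $v^{(K+1)}=0$. We show by downward induction on $j\ge2$ that, almost surely, $\{t:v^{(j)}\ge\epsilon\}$ has density zero for every $\epsilon$.

Take $n,p$ from Lemma 3 for $j$ leaves, and fix $L>n$. Let $\mathcal A$ be the set of times with $v^{(j)}\ge\epsilon$ and $v^{(j+1)}\le\epsilon'$. By (4), we can choose $\epsilon'<\epsilon$ so that, from any such time, the probability that one of the $K-j$ smallest leaves wins within $L$ steps is at most $p/2$. Until one does, the other leaves evolve as an admissible $j$-leaf system.

Call $t\in\mathcal A$ *successful* if $v^{(j)}<\epsilon$ throughout $[t+n,t+L]$. Each $t\in\mathcal A$ is successful with conditional probability at least $p/2$. The martingale strong law, applied on each residue class modulo $L$, gives at least $\frac p2|\mathcal A\cap[0,T]|-o(T)$ successes up to $T$. But any $L$ consecutive times contain at most $n$ successes. Hence $\mathcal A$ has upper density at most $2n/(pL)$. The times with $v^{(j+1)}>\epsilon'$ have density zero by induction. Letting $L\to\infty$ proves the claim.

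Next we show that $v^{(1)}$ is rarely small. Let $\rho_t^*$ be the winning distance. Since $\sum_k\log v_k\le0$, (2) yields
$$\limsup_T\frac1T\sum_{t\le T}\log(1+\eta\rho_t^*)\le D\log(1/\alpha).$$
If $v^{(1)}<\epsilon$, the next winning distance exceeds $\epsilon^{-1/D}$ with probability at least $1-C\sqrt\epsilon$. So the upper density of $\{v^{(1)}<\epsilon\}$ tends to zero with $\epsilon$.

Finally, if $v^{(1)}\ge\epsilon$ and $v^{(2)}\le\epsilon'$, the largest leaf wins the next two samples with probability at least $1-C\epsilon'\epsilon^{-D}$. Apply the martingale strong law, and let $\epsilon'\to0$ and then $\epsilon\to0$. ∎

## Appendix B: Proof of Theorem 2

For $m>D$, a leaf updated with a fresh sample satisfies
$$\mathbb E(s^+)^{-m}\le f_{\max}\int_{\mathbb R^D}(\alpha s^2+\eta\|z\|^2)^{-m/2}dz=C_ms^{D-m}\le\tfrac12s^{-m}+C_m'.\tag{9}$$
In particular, $s$ has all negative moments under $\pi$.

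Write $u_k(x)=\|x-c_k\|/s_k$, $\varrho=\min_{k\ge1}u_k$ and $\bar s=\max_{k\ge1}s_k$. A *hit* is a sample won by a guest. Its probability is at most $C(\bar s/s_0)^D$. Given $\epsilon>0$ and $0<\kappa\le1/8$, call a state *quiet* if
$$\bar s\le\epsilon\quad\text{and}\quad s_0\ge\bar s^{\,\kappa}.$$
The constants $C$ do not depend on $\epsilon$.

### 1. The next hit

Start from a quiet state. Let $t_1$ be the time of the next hit, and let $\tau=\mathbb Et_1$. This mean is finite: from any host state, one sample can move the host away from the center of the widest guest, and the next can land close to that center. Define
$$\mu=\frac1\tau\sum_{t\ge0}\mathbb P\{t_1>t,\ (c_0(t),s_0(t))\in\cdot\,\},\qquad G_x(u)=\mu\{\|x-c\|>us\}.$$
The guests are constant before $t_1$, and ties with the host have probability zero. Thus the location of the hit has density exactly
$$\tau f(x)\,G_x(\varrho(x)).\tag{10}$$

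**Lemma 4.** *The following hold uniformly over quiet states.*

*(i) For small $\epsilon$, $C^{-1}\le\tau\bar s^D\le C$ and $G_x(u)\le C(1+u)^{-2D-2}$.*

*(ii) $\mu\to\pi$ weakly as $\epsilon\to0$.*

*(iii) For every $M\ge1$ there is $p_M>0$ such that, for small $\epsilon$, the next hit gives some guest a radius of at least $M\bar s$ with probability at least $p_M$.*

*Proof.* Put $m=2D+2$. Summing (9) up to $t_1$ gives
$$\tau\mu(s^{-m})\le2s_0^{-m}+C\tau\le2\bar s^{-D/2}+C\tau.$$
A hit occurs with probability one, so $1\le C\bar s^D\tau\mu(s^{-m})$. It follows that $\tau\ge\bar s^{-D}/C$ and $\mu(s^{-m})\le C$. Markov's inequality gives the bound on $G_x$.

Let $P$ be the transition operator of the one-leaf chain. Optional stopping for that chain gives $|\mu(Ph-h)|\le2\|h\|_\infty/\tau$ for continuous $h$. The chain is Feller on a compact space, so every weak limit of $\mu$ is stationary. This proves (ii).

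The law $\pi$ charges every neighborhood of $(z,0)$ for $z\in\mathcal X$, as one sees by feeding many samples near $z$. Apply this and (ii) to two distinct points $z$. For each $L$ and all small $\epsilon$, we obtain $G_x(L)\ge1/C_L$ for all $x\in\mathcal X$. Integrating (10) over $\{\varrho\le1\}$ now gives $\tau\bar s^D\le C$.

For (iii), consider the points of $\mathcal X$ within $L\bar s$ of the widest guest's center and at distance at least $M\bar s/\sqrt\eta$ from every guest's center. For large $L$, and then small $\epsilon$, they have volume at least $\bar s^D$. The density (10) on this set is at least a constant times $\bar s^{-D}$. Any guest winning such a point acquires radius at least $M\bar s$. ∎

Choose $Q\ge D+1$ with $p_22^{Q-D}\ge2$, and fix
$$\kappa=\frac1{4Q},\qquad Z=\big(\bar s\,s_0^{-1/\kappa}\big)^Q.$$
A state is quiet exactly when $\bar s\le\epsilon$ and $Z\le1$. Let $\sigma$ be the first time it is not quiet.

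**Lemma 5.** *From a quiet state, for small $\epsilon$,*
$$\mathbb E\sum_{t<\sigma}\bar s(t)^Q\le C\epsilon,\qquad \mathbb P\{\sigma<\infty,\ Z(\sigma)>1\}\le Z(0)+C\epsilon.$$

*Proof.* Let $t_0=0$, let $t_1<t_2<\cdots$ be the hit times, and put $Y_n=\min(\bar s(t_n),2\epsilon)^{Q-D}$. On $\{t_n<\sigma\}$, Lemma 4(iii) gives $\mathbb E(Y_{n+1}-Y_n)\ge Y_n$. Hence
$$\mathbb E\sum_{n:\,t_n<\sigma}Y_n\le(2\epsilon)^{Q-D}.$$
The bound $\tau\le C\bar s^{-D}$ turns this into the first claim.

A hit multiplies $\bar s$ by at most $1/s_0$. By (9), one step from a quiet state therefore satisfies
$$\mathbb EZ^+\le\big(\tfrac12+C\bar s^Ds_0^{-D-Q}\big)Z+C\bar s^Q\le Z+C\bar s^Q,$$
because $\bar s^Ds_0^{-D-Q}\le\bar s^{1/2}$. Optional stopping proves the second claim. ∎

### 2. Overlapping guests

**Lemma 6.** *The function $u\mapsto u^{-D}\operatorname{vol}\bigcup_k B(c_k,us_k)$ is nonincreasing.*

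*Proof.* This is contained in [12], and we include a short argument. Let $u'>u$. Assign each $x$ in the union at level $u'$ to an index $k$ minimizing $\|x-c_k\|^2-(u's_k)^2$. Map $x$ to $c_k+(u/u')(x-c_k)$, which lies in the union at level $u$.

If $x$ and $x'$ are assigned to $k$ and $l$, adding their defining inequalities gives $\langle x-x',c_k-c_l\rangle\ge0$. For $x\ne x'$, the difference of their images thus has positive inner product with $x-x'$. The map is injective, and it scales volume by $(u/u')^D$ on each piece. ∎

**Lemma 7.** *Let $y\in\operatorname{int}\mathcal X$ satisfy $\gamma(y)\ne0$, and put $\chi=\omega f(y)|\gamma(y)|/2$. There are a ball $J\subset\mathcal X$ centered at $y$ and $p_0\in(0,1/2)$ with the following property. Let $0<p\le p_0$ and $a>0$, and let $\epsilon$ be sufficiently small. In a quiet state, let $\mathcal B$ be a nonempty set of guests with centers in $J$, at distance at least $a$ from $\partial J$. Let $s_{\mathcal B}$ be their largest radius.*

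*(i) Suppose $\gamma(y)<0$, and the centers of all other guests are at distance at least $a$ from those of $\mathcal B$. Then at the next hit*
$$\mathbb E\,\Delta\sum_{k\in\mathcal B}s_k^p\le-\chi p\tau s_{\mathcal B}^{D+p}.$$

*(ii) If $\gamma(y)>0$ and $k\in\mathcal B$, then*
$$\int f(x)G_x(u_k)\big(g(u_k)^{-p}-1\big)dx\le-\chi ps_k^D.$$

*Proof.* Let $A_k$ be the set on which $k$ is the nearest guest. By (10), the expectation in (i), divided by $p\tau s_{\mathcal B}^p$, equals
$$\sum_{k\in\mathcal B}\Big(\frac{s_k}{s_{\mathcal B}}\Big)^p\int_{A_k}f(x)G_x(u_k)\frac{g(u_k)^p-1}{p}\,dx.\tag{11}$$
Each integrand is bounded in modulus by $C(1+u_k)^{-2D-1}$. Also $\int\varphi(u_k)dx=\omega s_k^D\int\varphi\,d(u^D)$ for every $\varphi\ge0$.

Take $p_0$ and the radius of $J$ small, and then $\epsilon$ small. By dominated convergence, each of the following operations changes (11) by an arbitrarily small multiple of $s_{\mathcal B}^D$.

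1. Discard, or later restore, the region $u_k>\epsilon^{-1/2}$. On the remaining region $x\in J$ and no guest outside $\mathcal B$ is nearer than $k$. So $A_k$ may be computed using $\mathcal B$ alone.
2. Replace $f(x)G_x(u)$ by $f(y)G(u)$, where $G(u)=\pi\{\|y-c\|>us\}$. By Lemma 4(ii), at each continuity point of $G$ the difference tends to zero, uniformly in $x\in J$ and in the state.
3. Replace $(g^p-1)/p$ by $\log g$, and $(s_k/s_{\mathcal B})^p$ by 1. For the latter, use $\sup_{0<z\le1}z^D(1-z^p)\to0$.

The resulting expression is
$$f(y)\,\mathbb E_\pi\int_0^r\log g\,dV,\qquad r=\frac{\|y-c\|}s,\quad V(u)=\operatorname{vol}\bigcup_{k\in\mathcal B}B(c_k,us_k).$$
Write $V(u)=u^Dh(u)$. By Lemma 6, $h$ is nonincreasing, and $h\ge\omega s_{\mathcal B}^D$. Since $g$ increases,
$$\int_0^r\log g\,dV=V(r)\log g(r)-\int_0^rV\,d\log g\le h(r)\Phi(r).$$
The function $\Phi$ changes sign once, from negative to positive, at some $r_0$. Hence $h(r)\Phi(r)\le h(r_0)\Phi(r)$ for all $r$. The expectation is therefore at most
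$$h(r_0)\gamma(y)\le\omega s_{\mathcal B}^D\gamma(y),$$
which proves (i).

For (ii), make the same replacements with one guest, $A_k=\mathbb R^D$, and $-p$ in place of $p$. Then $h\equiv\omega s_k^D$, and the limiting expression is exactly $\omega f(y)s_k^D\gamma(y)$. ∎

### 3. Proof of part (a)

By continuity, choose an interior $y$ with $\gamma(y)<0$. Take $J$ and $p$ from Lemma 7, and write the radius of $J$ as $(2K+1)a$. Let $J_j$ be the concentric ball of radius $(2j+1)a$.

Choose $a'\le a/(5K)$ so that a sample is at distance at least $a'$ from any $K$ given points with probability at least $1/2$. Call a sample *remote* if it is this far from all current centers. Its winner acquires radius at least $s_*=a'\sqrt\eta$. We will take $\epsilon$ small and then $\epsilon'\ll\epsilon$.

*Resetting.* Suppose some radius exceeds $\epsilon'$. Choose $z$ within $a/2$ of $y$ and at distance at least $2a'$ from all centers. Feed $n$ samples within $\zeta$ of $z$. The first winner has radius at least $a'\epsilon'$ before its update.

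If all these samples equaled $z$, each win would multiply the winner's standardized distance to $z$ by at most $\sqrt\alpha$, so it would win them all. The same holds for small $\zeta=\zeta(n)$, because all distances to centers stay above $\alpha^na'$. By (1), for large $n$ the winner ends in $J_0$ with radius below $a'\epsilon'$.

Repeat this while some radius exceeds $\epsilon'$. No leaf is selected twice. Then feed one remote sample and call its winner the host. This *reset* has probability bounded below from every state. Before its last sample, every leaf that had radius above $\epsilon'$ is in $J_0$, and every other leaf is either in $J_0$ or unchanged.

*Induction.* Let $\mathcal M$ be the event that the state is eventually quiet forever, with a fixed host. Let $\mathcal C_j$ be the set of states with $s_0\ge s_*$, $\bar s\le\epsilon'$, and at least $j$ guests centered in $J_j$. We prove that
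$$\inf_{\mathcal C_j}\mathbb P(\mathcal M)>0,\qquad j=K-1,\ldots,0.$$

Start in $\mathcal C_j$, and let $\mathcal B$ consist of $j$ guests in $J_j$. Stop at $\sigma$, or earlier if a guest outside $\mathcal B$ is centered in $J_{j+1}$. This may happen at time zero.

By (10), the expected total movement of the centers in $\mathcal B$ at the next hit is at most $C\tau s_{\mathcal B}^{D+1}$. So Lemma 7(i) shows that
$$\sum_{k\in\mathcal B}s_k^p+C^{-1}(\text{total distance traveled by their centers})$$
is a supermartingale along hits, until we stop or that distance exceeds $a$. Its initial value is at most $K(\epsilon')^p$.

The maximal inequality and Lemma 5 now give an event of probability at least $1/2$ on which, up to and including the stopping time, $Z\le1$ and the members of $\mathcal B$ have radii at most $\epsilon$ and travel at most $a$. On this event, if we never stop, then $\mathcal M$ occurs. This is the only possibility when $j=K-1$.

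Otherwise some guest outside $\mathcal B$ lies in $J_{j+1}$ or has radius above $\epsilon$. Apply a reset.

- If $s_0>\epsilon'$, then before the last sample of the reset there are at least $j+2$ leaves in $J_{j+1}$: the members of $\mathcal B$, that guest, and the old host. The reset ends in $\mathcal C_{j+1}$.
- If $s_0\le\epsilon'$, then $\bar s\le s_0^8<a's_0$. The reset consists of one remote sample, won by the old host, and again ends in $\mathcal C_{j+1}$.

This completes the induction. A reset leads from any state to $\mathcal C_0$, so the conditional probability of $\mathcal M$ is always bounded below. Lévy's zero–one law gives $\mathbb P(\mathcal M)=1$.

Applying Lemma 5 from each deterministic time, with each choice of host, shows that almost surely
$$\sum_t\bar s(t)^Q<\infty.\tag{12}$$
In quiet states the probability of a hit is at most $C\bar s^{1/2}$. By Hölder's inequality, these probabilities sum to $O(t^{1-1/(2Q)})$ up to time $t$. The conditional Borel–Cantelli lemma gives the same bound for the number of hits. ∎

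### 4. Proof of part (b)

Let $\sigma_F$ be the first time that the state is not quiet or a guest's center is outside $F$. We first show that $\sigma_F<\infty$ almost surely.

Cover $F$ by finitely many balls from Lemma 7, each reduced to half its radius. By Lemmas 4(i) and 7(ii), there are $p,\chi'>0$ such that, before $\sigma_F$ and for all small $\epsilon$, the widest guest $k$ satisfies
$$\tau\int f(x)G_x(u_k)\big(g(u_k)^{-p}-1\big)dx\le-\chi'.\tag{13}$$

Suppose the other guests have radii at most $s'$, and $Y=(Ms'/s_k)^p\le1$. By (10), the probability $P'$ that one of them wins the next hit satisfies
$$P'\le C(s'/s_k)^D\le CM^{-D}Y.$$
If that happens, set $Y=1$. Restricting the integral in (13) to $A_k$ raises its left side by at most $P'$. Thus, for large $M$,
$$\mathbb E\Delta Y\le-\chi'Y+2P'\le-\tfrac12\chi'Y.$$

By Lemma 4(iii), with probability at least $p_{2M}$ one hit produces $Y\le2^{-p}$, with $s'$ equal to the previous $\bar s$. After that, with probability at least $1-2^{-p}$, the supermartingale $Y$ does not reach 1 before $\sigma_F$. If also $\sigma_F=\infty$, its strict drift forces $Y\to0$, contradicting $s_k\le\epsilon$. Hence $\mathbb P\{\sigma_F<\infty\}$ is bounded below from every state, and so equals 1.

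Now let $E$ be the event that, from a given time on, $K-1$ given leaves have centers in $F$ and radii at most $\epsilon'$. Regard these leaves as the guests. With probability at least $1/2$ the next sample is remote. If a guest wins it, $E$ fails. If the host wins it, the state is quiet and $Z$ is small. By Lemma 5, with probability at least $1/2$ we then have $Z(\sigma_F)\le1$, and again $E$ fails.

The conditional probability of $E$ therefore never exceeds $3/4$, so $\mathbb P(E)=0$. A countable union completes the proof. ∎

## Appendix C: Proof of Proposition 1

Here $x_\perp=0$, so a win replaces $\delta$ by $\alpha\delta$. Put $z^{(m)}=\lambda^{(m)}/\delta$ and $z=\min_mz^{(m)}$. Then
$$d_\delta=\sum_m\beta_m^2/z^{(m)}\le1/z.$$
Since $\lambda^{(m)}\le1$, a win multiplies $z^{(m)}$ by at least $1+\eta\beta_m^2$.

For a small $a=a(f,K)$, choose $y\in\mathcal X$ whose coordinates $\beta_m$ relative to every leaf have modulus at least $2a$. Feed $n$ samples within $\zeta\ll\eta a$ of $y$, each with all current coordinates of modulus at least $\zeta'$. For small $\zeta'$, each sample has probability bounded below.

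The first winner wins all $n$ samples. Indeed, its coordinates stay at most $(1+\alpha)/2$ times their initial size at $y$, and its $z^{(m)}$ increase, whereas the other distances vary by factors $1+O(\zeta/a)$. It starts with $z\ge a^2z_j$ for every rival $j$. It ends with $z\ge a^2(1+\eta\zeta'^2)^nz_j$.

From then on, rival $j$ can win only if one specified coordinate has modulus at most $(z_j/z)^{1/2}$. This has probability at most $C(z_j/z)^{1/2}$. As long as the leader keeps winning, $z^{-1/2}$ contracts in conditional mean by a fixed factor. Summing the geometric series, for large $n$ the probability that any rival ever wins again is at most $1/2$. These bounds are uniform in the state, so Lévy's zero–one law completes the proof. ∎

## Appendix D: Proof of Theorem 3

Put $H=D/\log(1/\alpha)$. The GLR statistic lies between $(e_t-\mu_0)/\sigma_0$ and $\sqrt w(\max_{i\le t}e_i+|\mu_0|)/\sigma_0$. Constant factors in $b$ do not affect the limit. It therefore suffices to treat the first time at which $\min_ku_k(x_t)\ge b$, and by monotonicity we may take $b$ to be a power of 2.

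*Lower bound.* An exceedance at time $t+1$ requires all radii at time $t$ to be at most $1/b$. A radius falls by at most the factor $\sqrt\alpha$ per step. Hence $t\ge n$ for some $n=2\log b/\log(1/\alpha)-O(1)$, and all radii at time $t-i$ are at most $\alpha^{-i/2}/b$.

By (1), each $x_{t-i}$ must then lie within $\alpha^{-i/2}/(b\sqrt\eta)$ of one of the preceding centers. The probability of this is at most
$$\prod_{i=0}^{n-1}C\big(\alpha^{-i/2}/b\big)^D=\exp\{-(H+o(1))\log^2b\}.$$
A union bound over $t\le\exp\{(H-\epsilon)\log^2b\}$ and Borel–Cantelli give the lower bound.

*Upper bound.* Start from a state in which all radii but the largest are at most $b^{-3}$. Put $\zeta=a'/(2b)$, with $a'$ as in Appendix B, and let $n$ be minimal with $\alpha^n\le\zeta^2$.

At step $i\le n$, feed a sample that is won by the widest leaf and lies within $\zeta\alpha^{-(n-i)/2}/n$ of its center. Stop as soon as its radius is at most $a'/b$. By (1), this happens by step $n$. Until then the other leaves win a set of probability $O(b^{-2D})$, which is negligible compared with each of these balls.

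A remote sample now causes an exceedance. The whole sequence has probability at least
$$\frac12\prod_{i=1}^nC^{-1}\big(\zeta\alpha^{-(n-i)/2}/n\big)^D=\exp\{-(H+o(1))\log^2b\}.$$

Divide the first $\exp\{(H+\epsilon)\log^2b\}$ steps into blocks of length $n+1$. By (12), almost surely all but $O(b^{3Q})$ blocks start in a state of the required kind. The probability that at least half of the blocks start in such a state, and all of those fail, is summable over $b$. Borel–Cantelli gives the upper bound. ∎

## Appendix E: Proof of Proposition 2

The inequality $\log g(u)\le\eta(u^2-1)/2$ gives
$$\Phi(r)\le\frac\eta2r^D\Big(\frac{D}{D+2}r^2-1\Big).\tag{14}$$
Realize $\pi$ by running (1) from the infinite past, so that $c=\eta\sum_{i\ge0}\alpha^ix_{-i}$.

(a) As $\alpha\to1$, we have $c\to\bar x$ and $s^2\to\mathbb E\|x-\bar x\|^2$ in probability. By Lemma 1, $s^{-D-2}$ is uniformly integrable. Take $y\ne\bar x$ close to $\bar x$, and apply (14).

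(b) Let $\alpha\to0$, with $y$ converging along a subsequence. Then $c\to x_0$ and $s\to\|x_0-x_{-1}\|$ almost surely. Also
$$\Phi(r)\ge r^D\big(\log(\sqrt\eta\,r)-1/D\big),$$
which is bounded below uniformly for $\eta\ge1/2$. Given $x_0$, the variable $\|x_0-x_{-1}\|^{-D}$ has infinite mean. Fatou's lemma gives $\min\gamma\to\infty$.

(c) By scale invariance, take the segment $[-\sqrt3,\sqrt3]$, and put $r=|c|/s$. By (14), it suffices to show $\mathbb Er^3<3\mathbb Er$. We have
$$\nu:=\mathbb Ec^2=\frac\eta{1+\alpha}\le\frac19,\qquad \mathbb Es^2=1+\nu.$$
Comparison with Gaussian moments gives $\mathbb Ec^6\le15\nu^3$. Since $c$ is symmetric and log-concave, the standard moment inequality for such variables gives $(\mathbb E|c|)^2\ge\nu/2$.

Let $m=\mathbb Es^{-6}$, which is finite by (9). Given $c$, the variable $|x-c|$ stochastically dominates a uniform variable on $[0,\sqrt3]$. The map $z\mapsto(\alpha z^{-1/3}+h)^{-3}$ is concave for $h\ge0$. Stationarity and Jensen's inequality therefore give
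$$1\le\int_0^1\big(\alpha+3\eta m^{1/3}u^2\big)^{-3}du.$$
If $m\ge8$, the right side is at most $I(\eta)=\int_0^1(1-\eta+6\eta u^2)^{-3}du$. But $I$ is convex, $I(0)=1$, and
$$I(0.2)\le\int_0^\infty(0.8+1.2u^2)^{-3}du=\frac{3\pi}{16}\,0.8^{-5/2}\,1.2^{-1/2}<0.95.$$
Thus $m<8$ for $0<\eta\le0.2$. By Cauchy–Schwarz,
$$\mathbb Er^3\le\sqrt{120\nu^3},\qquad \mathbb Er\ge\frac{(\mathbb E|c|)^2}{\mathbb E(|c|s)}\ge\frac12\sqrt{\frac\nu{1+\nu}}.$$
The ratio is at most $2\sqrt{120}\,\nu\sqrt{1+\nu}<2.6$. ∎
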